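\documentclass[onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\prox}{\operatorname{prox}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Iterative Neural Networks with Bounded Weights:\\ A Proof from the Definitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Piotrowski and Rykaczewski proved that the iterates of a neural network with proximal activations in Hilbert spaces converge to a unique fixed point whenever the product of the norms of the weights is below one. We prove this theorem in full from the definitions. All the convex analysis behind it is replaced by one comparison, in which two minimizers are moved towards each other by an explicit amount. The rest is the classical geometric series. We also recover the known bound on the norm of the fixed cycle, give a sharp bound under the product condition alone, and show that the comparison yields exactly the property of the activations that the theorem needs.
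\end{abstract}

\section{Introduction}
A neural network whose output is fed back to its input is a dynamical system, and one wants to know whether it settles down. Combettes and Pesquet \cite{CP1,CP2} developed a Hilbert space model for such questions, in which activations are proximal operators. For this model, Piotrowski and Rykaczewski \cite[Proposition 2]{PR} showed that one inequality on the weights gives a unique fixed cycle and strong convergence from every starting point. Their proof quotes three results: firm nonexpansiveness of proximal operators \cite{Moreau,BC}, a Lipschitz estimate for networks \cite{CP2}, and the contraction principle \cite{Banach}. The last two, in the form needed, take a few lines each. The first is usually derived from the subdifferential characterization of proximal points, which is in turn obtained by a limiting argument.

In this note we remove that chain. The resulting proof, Propositions \ref{slide} and \ref{main}, uses no subdifferential, variational inequality or firm nonexpansiveness, and quotes none of the three results. The gain is modest, since the theorem is elementary, and it concerns the complete argument: the proof in \cite{PR} is shorter on the page because of its citations, and ours still proceeds by contraction. Remark \ref{compare} gives the exact comparison and the sources of the ideas. We then bound the fixed cycle, show that Proposition \ref{slide} is itself a consequence of the theorem, and close with Hopfield networks.

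\section{Preliminaries}
\subsection{Functions in Hilbert spaces}
Throughout, $\cK$ is a real Hilbert space of any dimension. A map $f\colon\cK\to\cK$ is \emph{nonexpansive} if $\|f(x)-f(y)\|\le\|x-y\|$ for all $x,y\in\cK$. We write $f^k$ for its $k$th iterate and $\Fix(f)$ for the set of its fixed points. Two basic facts about $\cK$ will be used: the Cauchy--Schwarz inequality, and the convergence of absolutely convergent series.

\subsection{Convex analysis}
The symbol $\Gamma_0(\cK)$ stands for the convex lower semicontinuous functions $\phi\colon\cK\to(-\infty,+\infty]$ that are finite somewhere. We need only the standard definition on which the model is built.

\begin{definition}\label{dprox}
For $\phi\in\Gamma_0(\cK)$ and $x\in\cK$, the point $\prox_\phi(x)$ is the unique minimizer of
\begin{equation}
  E_x(v):=\phi(v)+\tfrac12\|x-v\|^2,\qquad v\in\cK.
\end{equation}
\end{definition}

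\noindent The minimum value is finite, because $\phi$ is finite somewhere.

\section{Setting}
We keep the model and the notation of \cite{PR}. Fix $n\ge1$ and real Hilbert spaces $\cH_0,\ldots,\cH_n$ with $\cH_n=\cH_0$. The product $\cH:=\cH_1\times\cdots\times\cH_n$ carries the norm $\|x\|:=(\sum_i\|x_i\|^2)^{1/2}$. The following is assumed for $i=1,\ldots,n$.

\begin{assumption}\label{a1}
The activation of layer $i$ is $\sigma_i=\prox_{\phi_i}$, where $\phi_i\in\Gamma_0(\cH_i)$ attains its minimum at $0$.
\end{assumption}

\begin{assumption}\label{a2}
The weight $W_i\colon\cH_{i-1}\to\cH_i$ is linear and bounded, and the bias $b_i$ lies in $\cH_i$.
\end{assumption}

\begin{definition}
The \emph{layers} are the maps $g_i(x):=\sigma_i(W_ix+b_i)$, and the \emph{network} is $g:=g_n\circ\cdots\circ g_1$. Its fixed points form the set $\cG:=\Fix(g)$, and its \emph{fixed cycles} form the set
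\begin{equation}\label{F}
  \cF:=\{x\in\cH\mid x_1=g_1(x_n)\ \text{and}\ x_i=g_i(x_{i-1})\ \text{for}\ 2\le i\le n\}.
\end{equation}
\end{definition}

\noindent We abbreviate
\begin{equation}
  \theta:=\prod_{i=1}^n\|W_i\|,\qquad \|W\|:=\max_{1\le i\le n}\|W_i\|,\qquad b:=(b_1,\ldots,b_n).
\end{equation}

\section{Results}
The first statement is due to Moreau \cite{Moreau}; its proof is where the simplification lies. If two outputs were farther apart than their inputs, we could slide them towards each other, at no cost, until the two distances agree.

\begin{proposition}\label{slide}
For every $\phi\in\Gamma_0(\cK)$, the map $\prox_\phi$ is nonexpansive.
\end{proposition}
\begin{proof}
Put $p:=\prox_\phi(x)$, $q:=\prox_\phi(y)$ and $d:=p-q$. Suppose that $\|x-y\|<\|d\|$, so that $\|x-y\|=(1-t)\|d\|$ for some $t\in(0,1]$. In the sum $E_x(p)+E_y(q)$, replace $p$ and $q$ by
\[
  p-td=(1-t)p+tq\qquad\text{and}\qquad q+td=tp+(1-t)q.
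\]
By convexity, the sum of the two values of $\phi$ does not increase. The sum of the two quadratic terms changes by
\begin{equation}\label{change}
  t\langle x-y-d,d\rangle+t^2\|d\|^2
  =t\big(\langle x-y,d\rangle-\|x-y\|\,\|d\|\big)\le0.
\end{equation}
But $td\ne0$, and moving away from the unique minimizers must strictly increase the total. This is a contradiction.
\end{proof}

We can now prove the main theorem of \cite{PR}.

\begin{proposition}\label{main}
Assume that $\theta<1$. Then $\cF$ has exactly one element $x^{\cF}$, we have $\cG=\{x^{\cF}_n\}$, and $g^k(x)\to x^{\cF}_n$ in norm for every $x\in\cH_0$.
\end{proposition}
\begin{proof}
By Proposition \ref{slide}, the layer $g_i$ multiplies distances by at most $\|W_i\|$, so $g$ multiplies them by at most $\theta$. The $k$th term of the series
\begin{equation}\label{series}
  z:=\sum_{k=0}^{\infty}\big(g^{k+1}(0)-g^k(0)\big)
\end{equation}
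therefore has norm at most $\theta^k\|g(0)\|$, and the series converges. Its partial sums are the iterates $g^k(0)$, so $g(z)=z$ by continuity. Hence, for every $x\in\cH_0$,
\begin{equation}
  \|g^k(x)-z\|\le\theta^k\|x-z\|\longrightarrow0.
\end{equation}
Taking $x\in\cG$ gives $\cG=\{z\}$. Finally, \eqref{F} says precisely that $x_n\in\cG$ and $x_i=(g_i\circ\cdots\circ g_1)(x_n)$ for $i<n$. So $\cF$ has exactly one element, and its last coordinate is $z$.
\end{proof}

The proof of the theorem is now complete, and nothing below is needed for it.

\begin{remark}\label{compare}
The simplest earlier complete proof that we know is that of \cite{PR}, with the quoted results supplied in their simplest forms. It reaches Proposition \ref{slide} in three steps (cf.\ \cite[Propositions 12.26 and 12.28]{BC}).
\begin{enumerate}
\item Compare $p$ with the family $p+s(v-p)$, divide by $s$ and let $s\downarrow0$. This gives $\langle v-p,x-p\rangle+\phi(p)\le\phi(v)$ for all $v$, that is, $x-p$ is a subgradient of $\phi$ at $p$.
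\item Add two instances of this inequality to get firm nonexpansiveness, $\|p-q\|^2\le\langle x-y,p-q\rangle$.
\item Weaken this to nonexpansiveness by the Cauchy--Schwarz inequality.
\end{enumerate}
Our proof uses a single pair of competitors, chosen so that \eqref{change} is the Cauchy--Schwarz inequality itself. The limit and both intermediate inequalities disappear.

Displacing two minimizers by opposite vectors is not a new device. It underlies contraction criteria for resolvents in function spaces; see B\'enilan and Crandall \cite{BenCr}. We only use it with a step length suited to the Hilbert norm. The product bound $\theta$ appears in \cite{Szegedy,CP2}, and its use for this theorem is from \cite{PR}. The series \eqref{series} is Banach's argument \cite{Banach}. Other short proofs of the contraction principle are given in \cite{BW,Palais}, and we claim no improvement on that step.
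\end{remark}

\begin{corollary}\label{cor}
The conclusions of Proposition \ref{main} hold if $\|W\|<1$, since then $\theta\le\|W\|^n<1$.
\end{corollary}

We turn to the size of the fixed cycle. Inequality \eqref{old} below is \cite[Proposition 3]{PR}, where it is derived through a system of subdifferential inclusions. It can be read directly from the layers, and the same step gives a bound that allows individual weights to be large. Layer indices are now taken modulo $n$, and an empty product equals $1$.

\begin{proposition}\label{bound}
If $\theta<1$, then for $i=1,\ldots,n$
\begin{equation}\label{sharp}
  \|x^{\cF}_i\|\le\frac{1}{1-\theta}\sum_{j=i-n+1}^{i}\|b_j\|\prod_{l=j+1}^{i}\|W_l\|.
\end{equation}
Thus $b=0$ forces $\cF=\{0\}$. If $\|W\|<1$, then also
\begin{equation}\label{old}
  \|x^{\cF}\|\le\frac{\|b\|}{1-\|W\|}.
\end{equation}
\end{proposition}
\begin{proof}
Both $\phi_i$ and $\frac12\|\cdot\|^2$ are minimal at $0$, so $\sigma_i(0)=0$. Proposition \ref{slide} then gives
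\begin{equation}\label{step}
  \|x^{\cF}_i\|=\|\sigma_i(W_ix^{\cF}_{i-1}+b_i)-\sigma_i(0)\|
  \le\|W_i\|\,\|x^{\cF}_{i-1}\|+\|b_i\|.
\end{equation}
Applying \eqref{step} $n$ times, once around the cycle, bounds $\|x^{\cF}_i\|$ by $\theta\|x^{\cF}_i\|$ plus the sum in \eqref{sharp}. This proves \eqref{sharp}. Taking instead the Euclidean norm over $i$ in \eqref{step} gives $\|x^{\cF}\|\le\|W\|\,\|x^{\cF}\|+\|b\|$, which proves \eqref{old}.
\end{proof}

\begin{remark}
Bound \eqref{sharp} is attained for all prescribed values of $\|W_i\|$ and $\|b_i\|$ with $\theta<1$. Take $\cH_i=\mathbb{R}$, $\phi_i=0$, and nonnegative weights and biases. The iterates of $0$ are nonnegative, hence so are all $x_i^{\cF}$, and every instance of \eqref{step} is an equality.
\end{remark}

One may ask whether an even weaker property of the activations would suffice. The answer is no, already for uniqueness in a network with one layer. The proof uses the rank-one construction familiar from converses to the small-gain theorem in control theory.

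\begin{proposition}\label{converse}
Let $\sigma\colon\cK\to\cK$ be any map. Suppose that $v\mapsto\sigma(Av+c)$ has at most one fixed point for every $c\in\cK$ and every linear $A\colon\cK\to\cK$ with $\|A\|<1$. Then $\sigma$ is nonexpansive.
\end{proposition}
\begin{proof}
Put $p:=\sigma(x)$, $q:=\sigma(y)$ and $d:=p-q$, and suppose that $\|x-y\|<\|d\|$. Define
\[
  Av:=\frac{\langle v,d\rangle}{\|d\|^2}(x-y),\qquad c:=x-Ap.
\]
Then $\|A\|=\|x-y\|/\|d\|<1$, $Ap+c=x$ and $Aq+c=y$. So $p$ and $q$ are distinct fixed points, a contradiction.
\end{proof}

\begin{remark}
Proposition \ref{main} thus implies Proposition \ref{slide} for every activation allowed by Assumption \ref{a1}. For $n=1$ and $\phi_1=0$, it also implies the convergence of the Neumann series $\sum_k W_1^kb_1$, which is then exactly \eqref{series}. In this sense both ingredients of the proof, nonexpansiveness and a geometric series, are already present in the statement.
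\end{remark}

\begin{remark}
The observation of \cite{PR} on Hopfield networks also needs no subdifferentials. Consider
\begin{equation}\label{hop}
  x'(t)=-Dx(t)+V\sigma(x(t))+b
\end{equation}
on $\cH$, where $V$ is bounded and linear, $D$ multiplies each block by a positive number, and $\sigma$ applies $\sigma_i$ to block $i$. The minimization in Definition \ref{dprox} splits over the blocks, so $\sigma$ is the proximal operator of $x\mapsto\sum_i\phi_i(x_i)$. The maps $x\mapsto\sigma(x)$ and $z\mapsto D^{-1}(Vz+b)$ are mutually inverse bijections between the equilibria of \eqref{hop} and the fixed points of the one-layer network $z\mapsto\sigma(D^{-1}Vz+D^{-1}b)$. If $\|D^{-1}V\|<1$, Proposition \ref{main} leaves exactly one equilibrium, so the network cannot store two patterns as equilibria.
\end{remark}

\end{document}
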